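# Narrow Graph Transformers Cannot Fast-Forward Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove tight depth lower bounds for the parameter-efficient linear graph Transformer of Cheng, Carin and Sra. Suppose it has $w$ feature columns and the graph has $n>w$ vertices. Reproducing $m$ steps of a random walk, of gradient descent for electric flow, or of the power series for the resistive embedding or heat kernel then takes $\Theta(m/w^2)$ layers, for $2\le w\le m^{1/3}/64$. The lower bound allows arbitrary real weights and a learned positional encoding, and is exponentially larger than the known bound from polynomial degree. The threshold $w<n$ is sharp: at $w=n$, the random walk can be simulated in logarithmic depth. We also study approximation to error $\epsilon$, when the incidence matrix is updated by a fixed iteration and weights and activations are bounded. The heat kernel then takes $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ layers, whereas electric flow takes $O(\log\log(1/\epsilon))$.

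## 1 Introduction

Cheng, Carin and Sra (2025), henceforth CCS, showed that a linear Transformer can run Laplacian algorithms given a graph's incidence matrix. Their constructions come at two speeds. In CCS Lemmas 1–3, a layer performs one step of an iterative method. In CCS Lemmas 4–5, attention multiplies matrices together, and $L$ layers perform $2^L$ or $3^L$ steps.

CCS also propose a parameter-efficient architecture, whose layers have a number of weights independent of the graph. They verify that it realizes the slow constructions. They argue informally that the fast ones need more storage, but give no lower bound.

Polynomial degree cannot decide the matter. The efficient architecture can cube the Laplacian $\mathcal L$ in every layer, so it computes $\mathcal L^m\psi$ in $O(\log m)$ layers with one column. We show that the shifted power $(I-\delta\mathcal L)^m\psi$ is nevertheless as hard as any polynomial filter of degree $m$.

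### 1.1 Summary of Contributions

1. Theorem 2 shows that **none of the four polynomial iterations of CCS can be fast-forwarded by more than a factor $O(w^2)$** when $w<n$ and $m$ is large. Theorem 4 attains this factor for every polynomial.
2. Lemma 5 shows that **one more column can reduce the depth exponentially**, on passing from $w=n-1$ to $w=n$.
3. Theorem 6 gives **an exponential separation between approximating the heat kernel and approximating electric flow**, for Transformers that update the incidence matrix by a fixed iteration. In this class the Taylor construction of CCS Lemma 3 is optimal.

| Task | Depth in CCS | Optimal depth for $2\le w<n$ |
|---|---|---|
| $m$ random-walk steps | $O(\log m)$ at width $\Theta(n)$ | $\Theta(m/w^2)$ |
| $m$ gradient steps for electric flow | $O(m)$, or $O(\log m)$ at width $\Theta(n)$ | $\Theta(m/w^2)$ |
| $m$ terms of $\sqrt{\mathcal L^\dagger}$ or $e^{-s\mathcal L}$ | $O(m)$ | $\Theta(m/w^2)$ |
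| $e^{-s\mathcal L}$ to error $\epsilon$ | $O(\log\frac1\epsilon)$ | $\Theta(\log\frac1\epsilon/\log\log\frac1\epsilon)$ |

*Table 1. The first three rows assume $w\le m^{1/3}/64$. The last row uses the setting of Section 4.*

### 1.2 Related Work

The depth lower bounds we know for exact computation by linear attention come from degree growth. Gai, Li and Zhang (2026) show that the optimal depth for Gram polynomials of degree $m$ is $\lceil\log_3(2m+1)\rceil$ at unrestricted width. Roy and Karmakar (2026) prove a logarithmic bound for a causal-discovery update. Counting parameters, as in Paterson and Stockmeyer (1973), gives larger bounds for generic polynomials but does not identify a hard one. Theorem 4 adapts their evaluation scheme.

Vladymyrov et al. (2024) solve least squares in $O(\log\kappa+\log\log(1/\epsilon))$ layers, using the same cubic data update that appears here. Fact 1 is a version of this known result. With unrestricted arithmetic, $e^x$ can be approximated in $O((\log\log(1/\epsilon))^2)$ operations (Ahrendt, 1999). The hardness in Theorem 6 therefore comes from the architecture.

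Our proofs cut the computation at one layer, as in Nisan (1991). The Wronskian arguments follow Voloch (1985), Brownawell and Masser (1986), and Shidlovskii's zero lemma (1989). Koiran, Portier and Tavenas (2015) and Kayal et al. (2015) used Wronskians for other restricted circuits. Lemma 12 is in the spirit of Coman and Poletsky (2003). Theorem 6 is a quantitative relative of Randé's theorem (1992) that a Mahler function is rational or has a natural boundary.

## 2 Preliminaries and Notation

### 2.1 Graphs

Graphs are connected, with $n$ vertices and positive edge resistances. The incidence matrix $B$ has one column per edge, with entries $\pm r^{-1/2}$ at the endpoints of an edge of resistance $r$. The Laplacian is $\mathcal L=BB^\top$, and $\hat I=I-\vec1\vec1^\top/n$. A *demand* is a vector $\psi\perp\vec1$. We write $\|\cdot\|_S$ for the supremum norm on a set $S$.

### 2.2 Parameter-Efficient Linear Transformer

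The state consists of $B_l$ and $\Phi_l\in\mathbb R^{n\times w}$. We call $w$ the *width*; CCS take $w=2k$. Each layer has four scalar weights and four $w\times w$ weight matrices:

$$
\begin{aligned}
S_l&=\alpha_l^Q\alpha_l^K B_lB_l^\top+\Phi_l{W_l^Q}^{\top}W_l^K\Phi_l^\top,\\
B_{l+1}^\top&=(1+\alpha_l^R)B_l^\top+\alpha_l^VB_l^\top S_l,\\
\Phi_{l+1}^\top&=(I+W_l^R)\Phi_l^\top+W_l^V\Phi_l^\top S_l.
\end{aligned}\tag{1}
$$

This is the model of CCS Section 5, which has no normalization layers. The input is $B_0=B$ and $\Phi_0=[\psi,P]$, where $P\in\mathbb R^{n\times(w-1)}$ is any fixed matrix, such as a learned positional encoding. The output $\mathsf{TF}(B,\psi)$ is the last column of $\Phi_L$.

As in CCS Lemmas 1–3, the Transformer *computes $F$ to error $\epsilon$* on a graph if

$$\|\mathsf{TF}(B,\psi)-F(\mathcal L)\psi\|_2\le\epsilon\|\psi\|_2\quad\text{for every demand }\psi.$$

It *computes $F$ exactly* if this holds with $\epsilon=0$ on all graphs with $n$ vertices.

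Put $a_l=1+\alpha_l^R$ and $b_l=\alpha_l^V\alpha_l^Q\alpha_l^K$, and define

$$p_l(x)=x(a_l+b_lx)^2,\qquad h_0(x)=x,\qquad h_{l+1}=p_l\circ h_l.$$

**Lemma 1 (Linear Response).** *Let $w<n$ and $\lambda>0$. For every Transformer (1) there is a polynomial $f$ with the following properties.*

1. *$f$ is an entry of a product $N_{L-1}(h_{L-1})\cdots N_0(h_0)$. The $N_l$ are square matrices of size at most $2w$, with polynomial entries of degree at most $2$.*
2. *Whenever $|x-\lambda|\le\lambda/n$, there is a graph with nonzero eigenvalues in $\{\lambda,x\}$ on which computing $F$ to error $\epsilon$ forces $|f(x)-F(x)|\le\epsilon$.*
3. *If $P=0$, then $f$ does not depend on $\lambda$.*

The proof is in Appendix A. Call $f$ *$(\rho,K)$-split over $h$* if

$$f(x)=\sum_{i=1}^{\rho}v_i(x)\,g_i(h(x))$$

for polynomials $v_i,g_i$ with $\deg v_i\le K$. Every $h_j$ with $j\ge l$ is a polynomial in $h_l$. Cutting the product at layer $l$ therefore shows that

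$$f\text{ is }\Big(2w,\ 2\sum_{j<l}\deg h_j\Big)\text{-split over }h_l.\tag{2}$$

## 3 Narrow Transformers Cannot Fast-Forward Laplacian Iterations

### 3.1 Additional Setup

For $\delta,s>0$ and $m\ge2$, consider

$$
\begin{aligned}
F^{\rm walk}&=(1-\delta x)^m,&
F^{\rm flow}&=\delta\sum_{j=0}^m(1-\delta x)^j,\\
F^{\rm res}&=\sqrt\delta\sum_{j=0}^m\binom{2j}{j}\frac{(1-\delta x)^j}{4^j},&
F^{\rm heat}&=\sum_{j=0}^m\frac{(-sx)^j}{j!}.
\end{aligned}\tag{3}
$$

The first is the filter of CCS Lemma 5. The second is the gradient-descent iterate of CCS Lemmas 1 and 4. The last two are the series of CCS Lemmas 2 and 3.

### 3.2 The Lower Bound

**Theorem 2 (No Fast-Forwarding).** *If a Transformer of width $w<n$ computes one of the polynomials (3) exactly, then*

$$L\ge\frac{m}{1152\,w^2}-108\,w.\tag{4}$$

*In particular, $L\ge m/(2304w^2)$ when $w\le m^{1/3}/64$.*

**Discussion.** Once $h_l$ has degree larger than $2w$, the columns cannot retain independent information about all the complex roots of $h_l(x)=y$. This forces a linear relation, with low-degree coefficients, among the values of $f$ at those roots. Wronskians show that no such relation holds for large $m$. Details are in Appendix B.

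The same bound applies to every method with the error guarantee of a Taylor series.

**Corollary 3 (Heat Kernel Methods of Order $m$).** *Let $w<n$ and $P=0$. Suppose that, for some constant $c$, a Transformer computes $e^{-sx}$ to error $c\|\mathcal L\|_2^m$ on every graph with $n$ vertices. Then (4) holds.*

### 3.3 Matching Constructions

**Theorem 4 (Quadratic Speedup from Width).** *For $w\ge2$, every real polynomial of degree $m\ge2$ can be computed exactly with $P=0$ in $108m/w^2+O(\log m)$ layers.*

**Lemma 5 (Fast-Forwarding at Width $n$).** *For $m=2\cdot3^r$, a Transformer of width $n$ computes $F^{\rm walk}$ exactly in $r+2$ layers.*

**Discussion.** A layer has $\Theta(w^2)$ weights. In the range of Table 1, each filter in (3) thus needs $\Theta(m)$ weights, as many as an arbitrary polynomial of its degree. Lemma 5 transfers the cubing construction of CCS Lemma 5 to (1). For large $m=2\cdot3^r$ and $n\ge3$, the optimal depth is $\Theta(m/n^2)$ at width $n-1$ and $O(\log m)$ at width $n$.

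## 4 The Heat Kernel Is Exponentially Harder than Electric Flow

### 4.1 Additional Setup

We now let the Transformer use any approximating polynomial. Fix $\kappa>1$, and call a graph *admissible* if its nonzero eigenvalues lie in $[1/\kappa,1]$.

An *iteration* is an eventually periodic sequence of real maps $x(a+bx)^2$, with $b\ne0$, whose successive compositions are uniformly bounded on $[1/\kappa,1]$. A Transformer *follows* the iteration if each layer either pauses, meaning $p_l(x)=x$, or applies the next map in the sequence. The pauses, the weight matrices and $P$ may all depend on $\epsilon$, and the weight matrices may differ between layers. Every efficient construction in CCS pauses in all layers. The construction of Theorem 4 follows $x\mapsto x^3$.

A Transformer has *magnitude* $M\ge2$ if $M$ bounds the norms of its weights, and of all $B_l$ and $\Phi_l$ on admissible graphs at $\psi=0$.

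### 4.2 Electric Flow and Resistive Embedding

**Fact 1 (Newton–Schulz).** *On admissible graphs, $1/x$ and $x^{-1/2}$ can be computed to error $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers, with width $1$ and magnitude $2$, following a fixed iteration.*

To see this, take $\alpha^Q=\alpha^K=1$, $W^Q=W^K=0$, $\alpha^R=W^R=\frac12$ and $\alpha^V=W^V=-\frac12$. On $[0,1]$,

$$0\le1-h_{l+1}=(1-h_l)^2(4-h_l)/4\le(1-h_l)^2.$$

After $t$ steps the filter is $\sqrt{h_t(x)/x}$, and $1-h_t\le e^{-2^t/\kappa}$ on $[1/\kappa,1]$. Pausing before each step, with the same update of $\Phi$, gives the filter $h_t(x)/x$.

### 4.3 The Heat Kernel

**Theorem 6 (Optimality of the Taylor Construction).** *Fix $s>0$, $\kappa>1$, $w<n$ and an iteration. There is a constant $C$ with the following property. If an $L$-layer Transformer of magnitude $M$, with $L\ge1$, follows the iteration and computes $e^{-sx}$ to error $\epsilon$ on all admissible graphs, then*

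$$\log(1/\epsilon)\le C\,L\log(ML).$$

*For $w\ge2$ and magnitude polynomial in $\log(1/\epsilon)$, the optimal depth is therefore*

$$\Theta\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

**Discussion.** The proof, in Appendix C, shows that every iteration eventually identifies $2w+1$ points at which the approximation must be accurate. The exponentials of these points are quantitatively independent, which conflicts with (2). If the layers share scalar weights stored in a fixed finite format, only finitely many iterations are available, and one constant serves them all.

Theorem 2 places no restriction on the weights, but Theorem 6 does. We do not know whether it extends to arbitrary $\epsilon$-dependent sequences $p_l$, and we do not determine how $C$ depends on $w$.

## A Proofs for Section 2

**Proof of Lemma 1.** Let $\mathcal S$ be the span of $\vec1$ and the columns of $P$. Since $\dim\mathcal S\le w<n$, there is a unit vector $u\perp\mathcal S$. Put

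$$\mathcal L_x=\lambda\hat I+(x-\lambda)uu^\top.$$

Its rows sum to zero. For $|x-\lambda|\le\lambda/n$ its off-diagonal entries are negative, because $|u_iu_j|\le\frac12$. It is therefore the Laplacian of a weighted complete graph.

Drop the layer index, and write $G=BB^\top$, $\alpha=\alpha^Q\alpha^K$, $U={W^Q}^\top W^K$ and $T=aI+\alpha^VS$. A layer sends $G$ to $T^\top GT$. At $\psi=0$, induction on $l$ gives three facts:

- The columns of $\Phi_l$ lie in $\mathcal S$, and $G_l\mathcal S\subseteq\mathcal S$.
- Neither $\Phi_l$ nor $G_l|_{\mathcal S}$ depends on $x$.
- $G_lu=h_l(x)u$.

Now take $\psi=\tau u$, and let a dot denote the derivative at $\tau=0$. We claim that $\dot\Phi=uv^\top$ and $\dot G=uz^\top+zu^\top$ for some $v\in\mathbb R^w$ and $z\in\mathcal S$. Initially $v=e_1$ and $z=0$. Given the claim at one layer,

$$\dot S=\mu u^\top+u\mu'^\top,\qquad\mu=\alpha z+\Phi Uv,\qquad\mu'=\alpha z+\Phi U^\top v.$$

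With $h=h_l(x)$, the product rule gives the claim at the next layer, with

$$
\begin{aligned}
v^+&=(I+W^R)v+W^V(\alpha hv+\Phi^\top\mu),\\
z^+&=(a+bh)T^\top z+\alpha^V\big(T^\top G\mu+h(a+bh)\mu'\big).
\end{aligned}\tag{5}
$$

Here $T^\top$ and $G$ act only on $\mathcal S$, where they do not depend on $x$. So (5) is a linear map $N_l(h)$ on $\mathbb R^w\oplus\mathcal S$, of degree at most $2$ in $h$. Let $f(x)$ be the last entry of $v$ after $L$ layers. This proves part 1.

The error guarantee forces $\mathsf{TF}(B,0)=0$. Dividing the guarantee for $\psi=\tau u$ by $|\tau|$ and letting $\tau\to0$ proves part 2. If $P=0$, then $\Phi$ and $z$ vanish throughout (5), which proves part 3. ∎

## B Proofs for Section 3

### B.1 Roots of $h(x)=y$

Let $h$ be a polynomial of degree $D\ge2$, and let $\xi_1,\dots,\xi_D$ be the roots of $h(x)=y$, viewed as functions of $y$. Let $X$ be the compact Riemann surface with function field $\mathbb C(\xi_1,\dots,\xi_D)$. We use two observations.

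**(R1)** All $\xi_j$ have the same pole divisor, namely $1/D$ times that of $y$. Let $\nu$ be its degree. A nonzero function on $X$ that is a polynomial of total degree at most $K$ in the $\xi_j$ has at most $K\nu$ zeros, counted with multiplicity.

**(R2)** Near each pole of $y$ there is a coordinate $z\to\infty$ with $z^D=y$. In it, $\xi_j=\omega_jz+O(1)$, where the $\omega_j$ are distinct and have equal nonzero modulus. Hence, for each $j$, there are an arc $\Gamma$ of the unit circle and $\gamma>0$ such that, for large $R$ and $z\in R\Gamma$,

$$|e^{-s\xi_j}|\ge e^{\gamma R}\max\Big(1,\ \max_{i\ne j}|e^{-s\xi_i}|\Big).$$

**Lemma 7 (Splitting Gives a Relation).** *If $f$ is $(\rho,K)$-split over $h$ and $D\ge2\rho$, then some nonzero polynomial $q$ of degree at most $K+D$ satisfies*

$$\sum_{j=1}^Dq(\xi_j)f(\xi_j)=0.\tag{6}$$

*Proof.* Each sum $\sum_j(qv_i)(\xi_j)$ is symmetric in the roots, so it is a polynomial in $y$. Its degree is at most $(2K+D)/D$, since $\xi_j=O(|y|^{1/D})$. Making all $\rho$ sums vanish imposes at most $\rho(2+2K/D)\le K+D$ linear conditions on the $K+D+1$ coefficients of $q$. Choose a nonzero solution, multiply the $i$th sum by $g_i(y)$, and add. ∎

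### B.2 Shifted Powers

In this subsection $h=h_l$ has degree $D\ge3$, and $x_*\ne0$.

**Lemma 8 (Few Common Zeros).** *Let $\xi_1,\xi_2$ be any two distinct roots. At least $\nu/3$ zeros of $\xi_1-x_*$, counted with multiplicity, lie at points where $\xi_2\ne x_*$.*

*Proof.* Let $r\le l$ be least such that $h_r(\xi_2)/h_r(\xi_1)$ is a constant $\zeta$. If $r=0$, then $\xi_2=\zeta\xi_1$ with $\zeta\ne1$, and every zero qualifies.

Otherwise put $p=p_{r-1}=x(a+bx)^2$ and $z_j=h_{r-1}(\xi_j)$. By minimality, $z_2/z_1$ is nonconstant. So $p$ is not a monomial, and $c=a/b$ is defined and nonzero. With $u=z+2c/3$,

$$p(z)=b^2\Big(u^3-\frac{c^2}3u-\frac{2c^3}{27}\Big).$$

The function $z_2$ is a root of the cubic $p(Z)-\zeta p(z_1)$ over $\mathbb C(\xi_1)$. We claim that the only possible root in $\mathbb C(\xi_1)$ is $z_1$.

Such a root $Z$ is integral over $\mathbb C[\xi_1]$, hence a polynomial in $\xi_1$. It has the same degree $k\ge1$ as $z_1$. For $U=Z+2c/3$ and $u=z_1+2c/3$, we have

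$$\prod_{\omega^3=\zeta}(U-\omega u)=\frac{c^2}3(U-\zeta u)+\frac{2c^3}{27}(1-\zeta).$$

At least two factors on the left have degree $k$, while the right side has degree at most $k$. So both sides vanish. The left side gives $U=\omega u$, and the right side then gives $\omega=\zeta=1$. This proves the claim. Since $z_2\ne z_1$, every root of the cubic other than $z_1$ is conjugate to $z_2$ over $\mathbb C(\xi_1)$.

Let $\mathfrak p$ be a zero of $\xi_1-x_*$, and put $z_*=h_{r-1}(x_*)=z_1(\mathfrak p)$. Because $c\ne0$, no equation $p(Z)=\text{const}$ has a triple root. So some root of the cubic differs from $z_*$ at $\mathfrak p$. That root is not $z_1$, and is therefore a conjugate of $z_2$.

The cover $\xi_1:X\to\mathbb P^1$ is Galois of degree $\nu$. The zero divisor of $\xi_1-x_*$ is $\sum_\sigma\sigma(\mathfrak p)$, summed over its Galois group. The functions $z_2\circ\sigma$ run equally often through the at most three conjugates of $z_2$. Hence $z_2(\sigma\mathfrak p)\ne z_*$ for at least $\nu/3$ choices of $\sigma$. For these, $\xi_2(\sigma\mathfrak p)\ne x_*$. ∎

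**Lemma 9 (Relations for Shifted Powers).** *If $f=(x-x_*)^m$ satisfies (6) with $q\ne0$ and $\deg q\le Q$, then $m\le3DQ+6D^3$.*

*Proof.* Assume $m\ge D$. Choose a minimal $\mathbb C$-linearly dependent subfamily of the $(qf)(\xi_j)$. After relabeling,

$$\sum_{j=1}^{t+1}c_j\,(qf)(\xi_j)=0,\qquad c_j\ne0,\qquad1\le t<D.$$

Differentiation in $y$ acts on a function of one root as $\partial=\frac1{h'}\frac d{dx}$. By induction,

$$\partial^i(qf)=(x-x_*)^{m-i}(h')^{-2i}q_i,$$

where $q_i$ is a polynomial of degree at most $Q+i(D-1)$. For $i<t$ we can thus write $\partial^i(qf)=A\,r_i$, where $A=(x-x_*)^{m-t}(h')^{-2t}$ and $r_i$ is a polynomial of degree at most $Q+2tD$.

Differentiating the relation shows that $(c_jA(\xi_j))_j$ lies in the kernel of the $t\times(t+1)$ matrix $[r_i(\xi_j)]$. Let $\Delta_j$ be the minor omitting column $j$. It is nonzero, because linearly independent analytic functions have a nonzero Wronskian. Cramer's rule gives

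$$c_1(\xi_1-x_*)^{m-t}h'(\xi_2)^{2t}\Delta_2=-c_2(\xi_2-x_*)^{m-t}h'(\xi_1)^{2t}\Delta_1.$$

All roots are finite at the zeros of $\xi_1-x_*$. By Lemma 8, the function $h'(\xi_1)^{2t}\Delta_1$ therefore has at least $(m-t)\nu/3$ zeros. Its total degree is at most $2tD+t(Q+2tD)$. By (R1),

$$m\le t+3tQ+6t(t+1)D\le3DQ+6D^3.\qquad∎$$

### B.3 Truncated Exponentials

**Lemma 10 (Relations for Taylor Polynomials).** *Let $h(0)=0$, $\deg f\le m$, and $f(x)=e^{-sx}+O(x^m)$ at $0$. If $f$ satisfies (6) with $q\ne0$ and $\deg q\le Q$, then $m\le2DQ+8D^3$.*

*Proof.* Assume $m\ge2D$. On a disc containing no critical value of $h$, put

$$E_j=q(\xi_j)e^{-s\xi_j},\qquad F_j=q(\xi_j)f(\xi_j),$$

and let $\mathcal U$ be the complex span of these functions. By (6), the $F_j$ span a space of dimension $t\le D-1$. By analytic continuation and (R2), the $E_j$ are independent modulo that space. So $\dim\mathcal U=D+t<2D$.

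Let $\mathcal W\ne0$ be the Wronskian, in $y$, of a basis of $\mathcal U$. A change of basis multiplies it by a nonzero constant. Define

$$\Theta=\mathcal W\prod_{j=1}^Dh'(\xi_j)^{8D}.$$

We compare the growth of $\Theta$ at infinity with its vanishing at zero.

*A power of $\Theta$ is entire.* Continuation along a loop permutes the roots, so it acts on $\mathcal U$ with order dividing $D!$. Thus $\Theta^{D!}$ is single-valued. For an entire function $\phi$,

$$\partial^i\phi=(h')^{-2i}\phi_i,\qquad\phi_0=\phi,\qquad\phi_{i+1}=h'\phi_i'-2ih''\phi_i.$$

For $i<2D$, the function $(h')^{4D}\partial^i\phi$ is therefore entire, and vanishes at $0$ to order at least $\operatorname{ord}_0\phi-2D$.

Use a basis consisting of all the $E_j$ and $t$ of the $F_j$. Each root occurs in at most two columns, so each column can absorb a factor $h'(\xi_j)^{4D}$. Hence $\Theta$ is locally bounded, and $\Theta^{D!}$ is entire.

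*Growth at infinity.* Factor $e^{-s\xi_j}$ out of the column of $E_j$. The product of these factors is constant, because $\sum_j\xi_j$ is constant. The remaining entries are $O(|y|^{Q/D})$ in these columns, and $O(|y|^{(Q+m)/D})$ in the others. So $\Theta=O(|y|^\beta)$, where

$$\beta=8D(D-1)+2Q+m(1-1/D).$$

*Vanishing at zero.* Let $e=\operatorname{ord}_0h$. As $y\to0$, exactly $e$ roots tend to $0$, each of size $O(|y|^{1/e})$. The corresponding differences $F_j-E_j$ are independent. Extend them to a basis using the $E_j$ and the $F_j$ of the other roots. Again each root occurs at most twice.

After absorbing $h'(\xi_j)^{4D}$, each difference column is $O(|y|^{(m-2D)/e})$, and the other columns are bounded. Thus $\Theta=O(|y|^{m-2D})$.

The growth bound makes $\Theta^{D!}$ a nonzero polynomial. Its order at $0$ cannot exceed its degree, so $m-2D\le\beta$. Rearranging gives the claim. ∎

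### B.4 The Depth Bounds

**Proof of Theorem 2 and Corollary 3.** Let $f$ be given by Lemma 1. In Theorem 2, $f$ agrees with the target on an interval, hence identically. In Corollary 3, taking $\lambda=x$ gives $|f(x)-e^{-sx}|\le cx^m$ for every $x>0$. So $\deg f\le m$ and $f=e^{-sx}+O(x^m)$. In all cases $\deg f\ge m-1$.

Let $D$ be the power of $3$ with $8w\le D<24w$. A layer preserves $\deg h_l$, triples it, or makes $h_{l+1}$ identically zero. If no $h_l$ has degree $D$, then $m-1\le2LD/3$, which implies (4).

Otherwise let $h$ be the first $h_l$ of degree $D$. By (2), $f$ is $(2w,K)$-split over $h$ with $K=2LD/3$.

The first three polynomials in (3) satisfy

$$f+\beta xf'=c'(1-\delta x)^m,\qquad c'\ne0,$$

with $\beta=0,1,2$ respectively. For $F^{\rm flow}$, differentiate $xf=1-(1-\delta x)^{m+1}$. For $F^{\rm res}$, the sum telescopes because $c_j=\binom{2j}j4^{-j}$ obeys $2(j+1)c_{j+1}=(2j+1)c_j$. Moreover,

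$$f+\beta xf'=\sum_i(v_i+\beta xv_i')\,g_i(h)+\sum_i\beta xh'v_i\,g_i'(h).$$

In these three cases, $(x-1/\delta)^m$ is therefore $(4w,K+D)$-split over $h$. In the heat kernel cases, $f$ itself is.

Lemma 7 gives a relation with $Q=K+2D$. Since $D\ge9$, Lemma 9 or Lemma 10 yields

$$m\le3DQ+8D^3\le2LD^2+9D^3\le1152w^2(L+108w).\qquad∎$$

**Proof of Theorem 4.** Set $W^Q=0$ and $\alpha^Q=\alpha^K=1$. Then $B_lB_l^\top=h_l(\mathcal L)$. Every column has the form $v(\mathcal L)\psi$, and we identify it with the polynomial $v$.

A layer can form arbitrary linear combinations of the columns and their products with $h_l$. At the same time it can keep $h_l$, using $(a,b)=(1,0)$, or cube it, using $(a,b)=(0,1)$.

Ignoring surplus columns, assume $w\le2m$. Choose $K=3^r$ with $w/6<K\le w/2$, and the least $\tau=3^{r'}\ge1$ with $K^2\tau>m$. Then $\tau\le1+108m/w^2$. Write the target as

$$\sum_{c<K}x^{K\tau c}U_c,\qquad U_c=\sum_{t<\tau}x^{Kt}\sum_{i<K}F_{c,t,i}\,x^i.$$

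1. Given the columns $1,\dots,x^{3^j-1}$ and $h=x^{3^j}$, two layers triple the list and cube $h$. After $2r$ layers we have $1,\dots,x^{K-1}$ and $h=x^K$.
2. In $K$ further columns, Horner's rule computes all the $U_c$ in $\tau$ layers.
3. Cubing $r'$ times gives $h=x^{K\tau}$.
4. Two layers replace each consecutive triple by $U_{3c}+h(U_{3c+1}+hU_{3c+2})$ and cube $h$. After $r$ repetitions, the remaining column is the target.

The depth is $\tau+4r+r'$. ∎

**Proof of Lemma 5.** Let the columns of $P$ be an orthonormal basis of $\vec1^\perp$, so that $PP^\top=\hat I$. Let $Y$ denote the last $n-1$ columns of $\Phi$. The first layer uses $S=\mathcal L$ to set $Y=(I-\delta\mathcal L)P$.

All later layers use $S=YY^\top$. The next $r$ layers replace $Y$ by $SY$, which gives $Y=(I-\delta\mathcal L)^{3^r}P$. The last layer outputs $S\psi=(I-\delta\mathcal L)^{2\cdot3^r}\psi$. ∎

## C Proofs for Section 4

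We use three classical results. For a polynomial $\varphi$ of degree at least $2$, let $\mathcal K$ be the compact set of complex points with bounded orbit.

**(T1) Two-constants theorem** (Ransford, 1995, §4.3). Let $\Omega$ be a connected Riemann surface, $\Gamma\subset\Omega$ a nondegenerate compact arc, and $S\subset\Omega$ compact. There is $\theta\in(0,1)$ such that $\|\phi\|_S\le\|\phi\|_\Gamma^\theta\|\phi\|_\Omega^{1-\theta}$ for every bounded holomorphic $\phi$. The surface case follows from the planar case by chaining coordinate discs.

**(T2) Theorems of Fatou and Sullivan** (Milnor, 2006, §§8, 10, 16). The map $\varphi$ sends components of $\operatorname{int}\mathcal K$ properly onto components, and every component is eventually periodic. A cycle of components either consists of Siegel discs or contains a critical point. An orbit that converges to an attracting or parabolic cycle without landing on it lies in $\operatorname{int}\mathcal K$.

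**(T3) No wandering intervals** (de Melo and van Strien, 1993, Lemma II.3.1 and Theorem IV.A). If $\varphi$ is real and its iterates are injective and uniformly bounded on an open interval, then every orbit starting there converges to a cycle. The cited statements concern smooth interval maps with non-flat critical points. They apply after altering $\varphi$ outside a large interval.

### C.1 Every Iteration Folds

**Lemma 11 (Folding).** *Fix an iteration with successive compositions $H_0=x,H_1,H_2,\dots$, a nondegenerate interval $J\subseteq[1/\kappa,1]$, and $\rho\ge1$. There are an index $t_0$, a segment $I$, and distinct inverse branches $\xi_1,\dots,\xi_{\rho+1}$ of $H_{t_0}$ on a disc that contains $I$ and no critical value, such that one of the following holds.*

- *(a) Every $\xi_j(I)$ lies in $J$.*
- *(b) Every $\xi_j(I)$ lies in one bounded domain $\Omega$, which contains a subinterval of $J$ and on which all the $H_t$ are uniformly bounded.*

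*Proof.* Let $H$ be the composition of the preperiod and $\varphi$ that of one period. Each $\varphi^{\circ t}\circ H$ is one of the successive compositions, and $H(J)\subseteq\mathcal K$.

*Case 1: $H(J)$ meets $\operatorname{int}\mathcal K$.* Let $\Omega$ be a component of $H^{-1}(\operatorname{int}\mathcal K)$ that meets $J$. All the $H_t$ are uniformly bounded on $\Omega$, and $H$ maps $\Omega$ properly onto a component of $\operatorname{int}\mathcal K$.

Every forward image of this component meets $\mathbb R$, so it is symmetric under conjugation. A symmetric Siegel disc would have a real center, and hence a real multiplier, which is impossible. By (T2), the eventual cycle of components contains a critical point. The degree of $\varphi^{\circ t}\circ H$ on $\Omega$ therefore tends to infinity. Once it exceeds $\rho$, a short segment through a noncritical value in the image gives (b).

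*Case 2: $H(J)\subseteq\partial\mathcal K$.* A real cycle has a real multiplier, so it is attracting, parabolic or repelling. An orbit can converge to a repelling cycle only by landing on it. By (T2), any point of $\partial\mathcal K$ whose orbit converges to a real cycle is thus preperiodic, and there are only countably many such points.

By (T3), on every nondegenerate real interval in $\partial\mathcal K$ some iterate fails to be injective. Near a local extremum, that iterate maps two disjoint subintervals bijectively onto one interval, which again lies in $\partial\mathcal K$.

Start with a subinterval of $J$ on which $H$ is injective, and repeat this doubling. We obtain more than $\rho$ disjoint subintervals of $J$, which one composition maps bijectively onto the same interval. Shrinking around a noncritical interior value gives (a). ∎

### C.2 Independence of Exponentials

**Lemma 12 (Quantitative Independence).** *Fix $s>0$, a polynomial $h$ of degree $D\ge2$, and a segment $I$ in a disc containing no critical value of $h$. There is $C$ such that, for all $K\ge2$ and all polynomials $\Delta_1,\dots,\Delta_D$ in the roots $\xi_1,\dots,\xi_D$ of total degree at most $K$,*

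$$\Big\|\sum_j\Delta_je^{-s\xi_j}\Big\|_I\ge K^{-CK}\max_j\|\Delta_j\|_I.$$

*Proof.* Assume some $\Delta_j$ is a nonzero function, and call the sum $\Lambda$. It is holomorphic on $X$ away from the poles of $y$. Lift $I$ to $X$, and write $\|\cdot\|_R$ for the supremum on $X_R=\{|y|\le R^D\}$. Fix $R_0$ so large that $I\subset X_{R_0}$, the interior of $X_{2R_0}$ is connected, and (R2) applies from radius $R_0/2$ on.

For holomorphic $\phi$, the maximum of $\log|\phi|$ over the fiber of $y$ is subharmonic in $y$. So $\|\phi\|_R$ is attained where $|y|=R^D$, and $\log\|\phi\|_R$ is convex in $\log R$. Since $\|\Delta_j\|_R=O(R^K)$, convexity gives

$$\|\Delta_j\|_{2R}\le2^K\|\Delta_j\|_R.$$

Take $R=C_1K$ with $C_1\ge R_0$, and let $A=\max_j\|\Delta_j\|_R$. Some $\Delta_j$ attains $A$ on the circle $|z|=R$ around some pole of $y$. Let $\Gamma$ be the corresponding arc from (R2). Applying (T1) on the annulus $\frac12<|z|/R<2$ gives a point of $R\Gamma$ where

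$$|\Delta_j|\ge2^{-K/\theta}A.$$

Here $\theta$ does not depend on $R$. There are finitely many arcs, so we may use the same $\theta$ and $\gamma$ for all of them. At that point, (R2) gives

$$|\Lambda|\ge A\big(2^{-K/\theta}-De^{-\gamma R}\big)\ge2^{-K/\theta-1}A,$$

provided the constant $C_1$ is large enough.

On the other hand, $\|\Lambda\|_{2R}\le D\,2^KA\,e^{O(R)}$. Hence $\|\Lambda\|_{2R}\le e^{C_2K}\|\Lambda\|_R$. By convexity,

$$\|\Lambda\|_{2r}\le e^{C_2K}\|\Lambda\|_r\qquad\text{for all }r\le R.\tag{7}$$

Applying (7) $O(\log K)$ times gives $\|\Lambda\|_{R_0}\ge K^{-O(K)}A$. Finally, (T1) on the interior of $X_{2R_0}$, together with (7) at $r=R_0$, gives $\|\Lambda\|_I\ge e^{-O(K)}\|\Lambda\|_{R_0}$. Since $A\ge\max_j\|\Delta_j\|_I$, the lemma follows. ∎

### C.3 Heat Kernel

**Proof of Theorem 6.** Assume $\epsilon<1$. Lemma 1 with $\lambda=1$ gives

$$|f(x)-e^{-sx}|\le\epsilon\qquad\text{on }J=[\max(1/\kappa,\,1-1/n),\ 1].$$

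Apply Lemma 11 with $\rho=2w$, and put $h=H_{t_0}$ and $D=\deg h$. These choices do not depend on the Transformer.

We first show that, for constants $\theta,C_3>0$,

$$|f(x)-e^{-sx}|\le\epsilon^\theta M^{C_3L}\qquad\text{on }\xi_1(I)\cup\dots\cup\xi_{\rho+1}(I).\tag{8}$$

In case (a) this is immediate. In case (b), formula (5) bounds the coefficients of each $N_l$ by $M^{O(1)}$, in an orthonormal basis. Each $h_l$ is one of the $H_t$, so $|f(x)-e^{-sx}|\le M^{O(L)}$ on $\Omega$. Now (T1), with $\Gamma$ a subinterval of $J\cap\Omega$, gives (8).

If the Transformer performs at least $t_0$ steps of the iteration, then (2) shows that $f$ is $(\rho,2LD)$-split over $h$. Otherwise $\deg f\le2LD$, and the same holds with a single nonzero term.

The $\rho\times(\rho+1)$ matrix $[v_i(\xi_j)]$ has a nonzero kernel vector $(\Delta_j)$ whose entries are signed minors or zero, where the empty minor is $1$. These entries have total degree at most $K=2\rho LD$. Since every $h(\xi_j)$ equals $y$, we get $\sum_j\Delta_jf(\xi_j)=0$. By (8),

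$$\Big\|\sum_j\Delta_je^{-s\xi_j}\Big\|_I\le(\rho+1)\,\epsilon^\theta M^{C_3L}\max_j\|\Delta_j\|_I.$$

Lemma 12 now gives $(\rho+1)\epsilon^\theta M^{C_3L}\ge K^{-CK}$. As $K=O(L)$, taking logarithms yields $\log(1/\epsilon)=O(L\log(ML))$.

For the matching upper bound, pause in every layer and evaluate $F^{\rm heat}$ by Horner's rule in two columns. This uses $m+1$ layers, has magnitude bounded in terms of $s$, and has error at most $s^{m+1}/(m+1)!$. So $m=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ suffices. ∎
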